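# The Value of Observing Arrivals in a Pricing Problem with Unknown Demand

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the pricing of a finite inventory when customers arrive as a Poisson process and buy with an unknown probability $q(p)$ at price $p$. We ask how much larger a market must be for a seller who records only sales to perform as well as one who also observes arrivals. The comparison covers all policies, and all models in which $q$ and its inverse are Lipschitz continuous. If $q\le b<1$, every policy that uses arrivals in a market of size $n$ can be imitated from sales alone in a market of size $\rho n$, for any $\rho>1/(1-b)$. The square root of the regret increases by $O(n^{-1/4})$, and no factor below $1/(1-b)$ has this property. If $q$ may reach one, a market of size $O(n^2\log^6 n)$ suffices to match the regret up to a constant factor and an additive $O(1/n)$. The exponent 2 cannot be reduced. In particular, there is a class of models whose minimax regret is $n^{-1/3}$ without arrival data and $n^{-2/3}$ with them, up to logarithmic factors.

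**Keywords** dynamic pricing · unobserved non-purchases · regret · value of information · Bernoulli factory

**Mathematics Subject Classification (2010)** 90B05 · 93E35 · 62B15 · 62L05

## 1 Introduction

### 1.1 Background

Every seller records sales. Recording the customers who see the price and leave takes additional effort, so it is natural to ask what such records are worth.

Avramidis (2020) considers a seller with finite inventory who knows neither the arrival rate $\lambda$ nor the purchase probability $q(\cdot)$, and who observes both arrivals and sales. With many test prices, his estimator of the mean demand $\lambda q(p)$ is more efficient than the sales-only estimator by the factor $1/(1-q(p))$. His numerical experiments suggest that this gain lowers the regret without changing its convergence rate.

These findings compare particular estimators and policies. An adaptive seller could use arrivals in many other ways, for instance by changing the price after each refusal. Moreover, the factor $1/(1-q)$ is unbounded on the model class of that paper. We therefore ask: *how much market size compensates for the absence of arrival data, however those data are used?*

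### 1.2 Overview of the Main Contributions

Regret is measured relative to the full-information deterministic benchmark. The seller who observes arrivals is evaluated on a model with the same demand function and the largest admissible arrival rate. When the arrival rate is known, the two sellers face the same model.

1. If $q\le b<1$, any policy that uses arrivals can be imitated from sales alone in a market that is larger by any factor $\rho>1/(1-b)$ (Theorem 1). The guarantee holds model by model, with finite inventory and a continuum of prices.
2. The threshold $1/(1-b)$ is exact, even for minimax regret (Theorem 2).
3. Without a bound $b<1$, a market of size $O(n^2\log^6n)$ suffices to imitate one of size $n$ (Theorem 3).
4. Squaring the market size is necessary. For each $\alpha\in[1/3,1/2]$ we construct a fixed class whose minimax regret is $\Omega(n^{-\alpha})$ without arrivals and $O(n^{-2\alpha}\log^3n)$ with them (Theorem 4).

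Thus, if a fixed fraction of visitors declines every feasible price, arrival data do not change any regret rate of $n^{-1/2}$ or slower. Otherwise they can double the regret exponent. Down to regret $1/n$, they cannot do more.

### 1.3 Related Literature

The deterministic benchmark is due to Gallego and van Ryzin (1994). Besbes and Zeevi (2009) and Wang et al. (2014) learn a Poisson demand function from sales alone. In Kleinberg and Leighton (2003) and Babaioff et al. (2015), every customer's decision is observed. Each of these works treats one kind of data and specific model classes. Our results transfer guarantees between the two kinds of data for arbitrary subclasses of the Lipschitz class.

Talluri and van Ryzin (2004) and Vulcano et al. (2012) estimate demand when non-purchases are missing. Dai et al. (2026) compare posted-price feedback with richer forms of feedback. The closest work is Avramidis (2020). We know of no earlier sharp comparison of arrival data with sale data across all pricing policies.

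Our method is to manufacture purchase decisions from sales. Procedures that turn coins of unknown bias into other coins are called Bernoulli factories (Keane and O'Brien 1994; Nacu and Peres 2005). For $b<1$ and unlimited inventory, the linear factories of Huber (2016, 2017) readily give an imitation with slowdown $O(1/(1-b))$. They do not give the exact factor, respect an inventory constraint, or cover $b=1$.

Our Method W is a continuous-time form of the gambler's-ruin step in Huber (2017). Li and Liu (2026) reproduce one sequentially sampled experiment exactly from another, at a sharp state-dependent rate. Our Proposition 1 is a conversion result of that kind, and serves here as a tool.

The lower bounds combine familiar devices: perturbations of an equal-revenue curve (Kleinberg and Leighton 2003), the change of measure of Lai and Robbins (1985), and actions whose means encode the location of the optimum (Amin et al. 2011; Jun and Zhang 2020).

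*The Remainder of this Paper.* Section 2 formulates the problem. Section 3 describes the imitation algorithms. Section 4 analyzes the simulation of purchase decisions, and Section 5 analyzes the regret. Section 6 concludes, and Section 7 proves auxiliary lemmas.

## 2 Problem Formulation and Background

*Model of Demand and Basic Assumptions.* The selling horizon is $T$. Prices lie in $[\underline p,\overline p]\cup\{p_\infty\}$, where $0<\underline p<\overline p$ and $q(p_\infty)=0$. In the market of (real) size $n$, the inventory is $nx$ with $x>0$, and customers arrive as a Poisson process of rate $n\lambda$. A customer offered price $p$ buys with probability $q(p)$, independently of the past. Put $r(p):=pq(p)$.

**Assumption 1** *For known positive constants $\underline\lambda\le\overline\lambda$, $\underline M\le\overline M$ and $m_a$:*

*(a) $\underline\lambda\le\lambda\le\overline\lambda$.*

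*(b) $q$ is decreasing, and $\underline M|p-p'|\le|q(p)-q(p')|\le\overline M|p-p'|$ on $[\underline p,\overline p]$.*

*(c) $\max_p r(p)\ge m_a$.*

These models form the class $\mathcal D$ of Avramidis (2020), except that we also allow $\underline\lambda=\overline\lambda$. For $b\in(0,1)$, let $\mathcal D_b$ be the subclass with $q\le b$.

*Pricing Problem.* An *arrivals policy* chooses the price predictably from past arrivals, past sales and independent randomization. A *sales-only policy* does not use arrivals. On every history, a policy posts $p_\infty$ once less than one unit remains. We write $J_n^\pi$ for the expected revenue of $\pi$ in market $n$.

*Full-Information Deterministic Relaxation.* Let $J^D$ be the supremum of $\int_0^T\lambda r(p_t)\,dt$ over price paths with $\int_0^T\lambda q(p_t)\,dt\le x$. We do not assume that a single price attains it. The regret is
$$R_n^\pi(\lambda,q):=1-\frac{J_n^\pi}{nJ^D}\in[0,1].$$
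For a class $\mathcal C$, let $R_n^A(\mathcal C)$ and $R_n^S(\mathcal C)$ denote $\inf_\pi\sup_{\mathcal C}R_n^\pi$ over arrivals policies and sales-only policies, respectively. Clearly $R_n^A\le R_n^S$.

*Reference Model.* The sale process and $J^D$ depend on $(\lambda,q)$ only through $\lambda q$. A sales-only seller must therefore choose which factorization to imitate. We use
$$(\lambda,q)^*:=(\overline\lambda,\ \lambda q/\overline\lambda).$$
A class is *closed* if it contains $(\lambda,q)^*$ whenever it contains $(\lambda,q)$. Every class is closed when $\underline\lambda=\overline\lambda$. So is every class in which membership depends only on the demand function $\lambda q$.

In constructing and analyzing our algorithms, we replace the true model by its reference model, which leaves the regret of any sales-only policy unchanged. The arrival rate is then $\overline\lambda$, the lower Lipschitz constant is $M_0:=\underline M\,\underline\lambda/\overline\lambda$, and any bound $q\le b$ is preserved. Put
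$$\nu:=n\overline\lambda T,\qquad y:=\frac{x}{\overline\lambda T},\qquad v:=\frac{J^D}{\overline\lambda T}.$$
Then $v\ge \min(1,y)\,m_a\underline\lambda/\overline\lambda>0$.

We need a nonnegative pathwise form of the regret. As a function of $y\ge0$, the value $v(y)$ is the supremum of $\int r\,d\mu$ over price distributions $\mu$ with $\int q\,d\mu\le y$. It is concave and nondecreasing, with $0\le v(y)\le\overline py$. Hence it has a supergradient $z\in[0,\overline p]$ at the given $y$. Since $r(p)\le v(q(p))$,
$$g(p):=v-r(p)+z\,(q(p)-y)\in[0,2\overline p]. \tag{1}$$
Suppose that $A$ customers arrive, are offered prices $P_i$, and make decisions $Y_i\in\{0,1\}$. Define
$$\mathcal L:=\sum_{i\le A}g(P_i)+z\Big(y\nu-\sum_{i\le A}Y_i\Big).$$
Using $\mathbb EA=\nu$ and $\mathbb E\sum Y_i=\mathbb E\sum q(P_i)$, we obtain
$$0\le\mathcal L\le\overline p\,(2A+y\nu)\ \text{ on every history},\qquad \mathbb E\mathcal L=\nu vR_n^\pi. \tag{2}$$

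*Notation.* A *$q$-coin* is a Bernoulli($q$) variable. The positive constants $c,C$ may change from line to line. They may depend on the problem constants and on $b,\rho$, but never on $n$, the policy or the model. A family of random times has *uniform exponential tails* if $\mathbb P(\tau>t)\le Ce^{-ct}$ throughout the family.

## 3 Simulation and Pricing Methods

The sales-only seller operates in a *real market* of size $N$. We rescale its time so that customers arrive at unit rate. Its horizon is then $\bar\nu:=N\overline\lambda T$, its inventory is $y\bar\nu$, and holding price $p$ produces a Poisson sale process of rate $q(p)$.

The seller runs the given arrivals policy $\pi$ in a *virtual market* of size $n$, drawing the virtual arrival times and the randomization of $\pi$ internally. When $\pi$ offers $P_i$ to a virtual customer, the seller manufactures a decision $Y_i$ from real sales and reports it to $\pi$. The virtual clock is unrelated to the real one.

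The algorithms below are *plans*, meaning that they ignore the real horizon and inventory. The corresponding policy follows the plan until either runs out. After a plan ends, it posts $p_\infty$.

The first algorithm uses a *block sampler*. This is a procedure that observes a Poisson process of unknown rate $q\le b$ up to a stopping time and returns $m$ independent $q$-coins.

**ALGORITHM S1** (real market of size $N=\rho n$).

**Step 1. Initialization:** Write prices as $p=\overline p-(\overline p-\underline p)u^2$ with $u\in[0,1]$. Divide $[0,1]$ into $\kappa:=\lceil\sqrt\nu\rceil$ equal *cells*. For each $k\ge0$, divide each cell into $2^k$ equal *sub-cells of level $k$*. Give each sub-cell an empty store of coins, and a test price corresponding to its midpoint.

**Step 2. Imitation:** If $P_i=p_\infty$, report $Y_i=0$. Otherwise, suppose that customer $i$ is the $j$-th whose price lies in that cell, where $3^k\le j<3^{k+1}$. Remove the next coin from the store of the level-$k$ sub-cell containing $P_i$, and report it as $Y_i$. If the store is empty, first refill it by running the block sampler at its test price.

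**Step 3. Completion:** For each cell $e$, let $A_e$ be its number of virtual customers and $S_e$ the real time spent in it. Hold any price in the cell for a further time $(\rho A_e-S_e)^+$.

When $q$ may equal one, we use approximate coins.

**Method W$(\eta,L)$.** Here $\eta\in[0,1]$, and $L\ge2$ is an integer. Start a counter at 1. Decrease it by one at each sale, and increase it by one at each event of an independent Poisson process of rate $1/(1+\eta)$. Stop when it reaches $0$ or $L$, and return $1$ or $0$, respectively.

**ALGORITHM S2** (parameters $B,S>0$).

**Step 1. Initialization:** Put $H:=\lceil\log\nu\rceil$. For each sign $\sigma\in\{+,-\}$, prepare a group of $H$ independent virtual markets, with arrivals conditioned on
$$B\sqrt\nu\le\sigma(A-\nu)\le2B\sqrt\nu .$$
Call a virtual customer *low* if $P_i\in[\underline p,\underline p+\nu^{-1/2}]$, and *high* otherwise (including when $P_i=p_\infty$).

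**Step 2. Imitation:** Run $\pi$ in each virtual market in turn.

(a) For a high customer, hold $P_i$ for time $S$, and obtain $Y_i$ from W$(0,\,2+\lceil3\sqrt\nu\log\nu/M_0\rceil)$.

(b) For the $j$-th low customer of the run, hold $P_i$ until W$(\eta_j,L_j)$ returns $Y_i$, where $\eta_j:=1/(j\log\nu)$ and $L_j:=1+\lceil12j\log^2\nu\rceil$.

(c) At the end of the run, bring the total time for low customers up to $S$ times their number. Divide the additional time equally among their prices.

(d) Abandon the plan at once if a walk in (a) exceeds time $S$, or if, for some $j$, the first $j$ walks in (b) together exceed time $jS$.

**Step 3. Balancing:** For group $\sigma$, let $D^\sigma$ be its real duration and $Z^\sigma$ its real sales. Let $U^\sigma$ be $S$ times its total unsold virtual inventory. Put $d^\sigma:=Z^\sigma+U^\sigma-yD^\sigma$. Abandon the plan unless
$$\frac{yB}{2}\le\frac{-\sigma d^\sigma}{SH\sqrt\nu}\le3yB\qquad\text{for both signs}. \tag{3}$$
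Solve $\sum_\sigma w^\sigma D^\sigma=\bar\nu$ and $\sum_\sigma w^\sigma d^\sigma=0$ for $w^+,w^-$.

**Step 4. Pricing:** Replay the real price schedule of each group $\sigma$, with all durations multiplied by $w^\sigma-1$.

A single virtual run would misjudge the rate of inventory consumption by a relative amount of order $n^{-1/2}$. The two groups are designed to err in opposite directions, so that Step 4 can cancel their errors.

## 4 Results on Simulation

### 4.1 Exact Coins when the Purchase Probability is Bounded Away from One

**Proposition 1** *(Block Sampler.) Let $\rho_1>1/(1-b)$. For some $m$, there is a block sampler whose running time $\tau$ has uniform exponential tails and satisfies $\mathbb E_q\tau\le\rho_1m$ for all $q\in[0,b]$.*

*Proof of Proposition 1.* Fix $b<\beta_1<\beta_2<1$ and $\gamma$ with $1/(1-\beta_2)<\gamma<\rho_1$. Let $\epsilon\in(0,b)$ be small. Lemma 3 supplies single $q$-coins at mean cost at most $1/(1-b)+Cq$. After a change of time unit, it also supplies $(q/\beta_1)$-coins at bounded mean cost.

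*Step 1: a pilot estimate.* Observe the process for time $\epsilon m$, and let $a$ be the empirical rate, truncated at $b$. By Chebyshev's inequality, with probability at least $1-\epsilon$,
$$|a-q|\le1/(\epsilon\sqrt m). \tag{4}$$
If $a<\epsilon$, return $m$ single coins. Otherwise $q>0$, and we put
$$h:=\lfloor(1-a)m\rfloor,\qquad t:=\frac{\gamma h}{1-a}\le\gamma m,\qquad V_u(k):=\binom{k+h-1}{k}u^k(1-u)^h .$$
Thus $V_q$ is the law of the number of ones before the $h$-th zero in a sequence of $q$-coins.

*Step 2: a modified count.* Observe a fresh count $X$ over time $t$, and put $j_0:=\lfloor t\beta_2\rfloor$.

- If $X<j_0$, set $\widetilde X=X$.
- If $X>j_0$, reject.
- If $X=j_0$, draw $i\ge0$ with probability $(1-\beta_1/\beta_2)(\beta_1/\beta_2)^i$, and generate $i$ coins of bias $q/\beta_1$. Set $\widetilde X=j_0+i$ if all equal one, and reject otherwise.

Then $\mathbb P_q(\widetilde X=j)=W_q(j)$, where for $u>0$ we define
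$$W_u(j):=\begin{cases}e^{-tu}(tu)^j/j!,&j<j_0,\\[2pt] (1-\beta_1/\beta_2)\,e^{-tu}\dfrac{(tu)^{j_0}}{j_0!}\,(u/\beta_2)^{j-j_0},&j\ge j_0.\end{cases}$$
In both cases, $W_u(j)$ depends on $u$ only through the factor $u^je^{-tu}$. Put
$$s_0:=ta-\frac{ha}{1-a},\qquad \Phi(u):=t(u-a)-s_0\log\frac ua-h\log\frac{1-a}{1-u}.$$
For $0<u<1$, direct substitution gives
$$\frac{V_a(k)}{W_a(k+s)}=\frac{V_u(k)}{W_u(k+s)}\Big(\frac ua\Big)^{s-s_0}e^{-\Phi(u)}. \tag{5}$$

*Step 3: rejection sampling.* Put $\varsigma^2:=ta-ha/(1-a)^2$. Both $s_0$ and $\varsigma^2$ are positive and of order $m$, uniformly in $a\in[\epsilon,b]$. With $\varphi_\varsigma$ the $N(0,\varsigma^2)$ density, define, for integers $s$,
$$G(s):=(1-\epsilon)\,\varphi_\varsigma(s-s_0)\,\mathbb 1_{[|s-s_0|\le K\sqrt m]}.$$
Lemma 4 shows that, for a suitable $K$ and all large $m$,
$$\sum_kV_a(k)G(j-k)\le W_a(j)\qquad\text{for all }j\ge0. \tag{6}$$
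Given $\widetilde X=j$, we may therefore select $k$ with probability $V_a(k)G(j-k)/W_a(j)$, and reject with the remaining probability. By (5),
$$\mathbb P_q(k\text{ is selected})=V_q(k)\,c_a(q),\qquad c_a(q):=\sum_sG(s)(q/a)^{s-s_0}e^{-\Phi(q)} .$$
The factor $c_a(q)$ does not involve $k$. Conditionally on selection, $k$ thus has law exactly $V_q$.

Arrange $k$ ones and $h-1$ zeros in uniformly random order, and append a zero. The result is a sequence of $q$-coins stopped at its $h$-th zero. Extend it with single coins if necessary, and return the first $m$ terms. After any rejection, return $m$ fresh single coins. The output has the required law for every value of $a$.

*Step 4: running time.* Suppose that (4) holds and $m$ is large. If $a<\epsilon$, then $q\le2\epsilon$, and the mean cost after the pilot is at most $(\gamma+C\epsilon)m$.

If $a\ge\epsilon$, the rejection probability is at most $2\epsilon$ by Lemma 4, and the auxiliary coins in Step 2 have bounded mean cost. After selection, the mean number of single coins needed is at most
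$$\Big|m-\frac h{1-q}\Big|+\frac{\sqrt{hq}}{1-q}=O(\sqrt m/\epsilon).$$
If (4) fails, the conditional mean cost is at most $Cm$. Altogether,
$$\mathbb E_q\tau\le(\gamma+C\epsilon)m+O(\sqrt m/\epsilon),$$
with $C$ independent of $\epsilon$. Choose $\epsilon$ small and then $m$ large.

Finally, $\tau$ is bounded by a constant plus the times of at most $m$ single coins and a geometric number of auxiliary coins. It therefore has uniform exponential tails. □

### 4.2 Approximate Coins for Any Purchase Probability

**Proposition 2** *(Method W.) Let the sale rate be $q\in[0,1]$. Let $\tau$ be the running time of W$(\eta,L)$, and $\chi$ the probability that it returns $0$.*

*(a) With $\xi:=(1+\eta)q$, we have $\chi=1/(1+\xi+\dots+\xi^{L-1})$ and $1-\chi\le(1+\eta)q$.*

*(b) Let $\eta>0$ and $L\ge4/\eta$. If $q<1-\eta/4$, then $\chi\le1-q$. Otherwise $\chi\le e^{-\eta(L-1)/4}$.*

*(c) $\mathbb E\tau\le2L$, and $\mathbb Ee^{s\tau}\le e^{4sL}$ for $0\le s\le1/(4L^2)$.*

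*Proof of Proposition 2.* Rescale time by the factor $1+\eta\le2$, so that the upward rate is $1$ and the downward rate is $\xi$. Let $f_i$ be the mean time spent in state $i$ before stopping, with $f_0=f_L=0$. The mean net number of crossings from $i$ to $i+1$ is $f_i-\xi f_{i+1}$. Starting from 1, it equals $\chi$ for $1\le i<L$, and $\chi-1$ for $i=0$. Hence
$$f_i=\chi(1+\dots+\xi^{L-1-i}),\qquad 1-\chi=\xi f_1.$$
These equations give the formula for $\chi$ and show that $f_i\le1$. Part (a) and the bound $\mathbb E\tau\le2L$ follow.

For (b), first let $q\ge1-\eta/4$. Then $\xi\ge1+\eta/2\ge e^{\eta/4}$, and $\chi\le\xi^{-(L-1)}$. Now let $q<1-\eta/4$. If $\xi\ge1$, then $\chi\le1/L\le1-q$. If $\xi<1$, then $\chi\xi^{L-1}\le1/L$, so
$$\chi=1-\xi+\chi\xi^L\le1-(1+\eta)(1-1/L)q\le1-q.$$

For (c), note that $|f_i-\xi f_{i+1}|\le1$ from any starting state. Induction gives $f_i\le L$, proceeding downward from $L$ if $\xi\le1$ and upward from $0$ if $\xi\ge1$. In the original time units, the mean running time from any state is thus at most $2L^2$. The Markov property then gives $\mathbb E\tau^k\le k!\,(2L^2)^{k-1}\mathbb E\tau$. Summing the exponential series yields $\mathbb Ee^{s\tau}\le1+4sL$. □

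*Remark 1.* The direction of the error in (b) is essential. A policy may react drastically to one refusal at a price that every customer should accept. Method W slightly overstates purchases, but almost never invents such a refusal.

## 5 Results on Pricing

### 5.1 Purchase Probabilities Bounded Away from One (the Class $\mathcal D_b$)

**Theorem 1** *Let $b<1$ and $\rho>1/(1-b)$. There is a constant $C$ with the following property. For every $n\ge1$ and every arrivals policy $\pi$ for market $n$, there is a sales-only policy $\pi'$ for market $\rho n$ such that*
$$\sqrt{R_{\rho n}^{\pi'}(\lambda,q)}\le\sqrt{R_n^\pi\big((\lambda,q)^*\big)}+Cn^{-1/4}\qquad\text{for all }(\lambda,q)\in\mathcal D_b. \tag{7}$$

*Proof of Theorem 1.* Fix $1/(1-b)<\rho_1<\rho_2<\rho$. Let $\pi'$ be Algorithm S1 with the sampler of Proposition 1. Write $\mathbb E'$ for expectation under its plan, and put $R:=R_n^\pi((\lambda,q)^*)$.

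*Step 1: the virtual history.* Each store supplies independent coins, and $\pi$ sees neither unused coins nor running times. Given the virtual past, $Y_i$ is therefore a $q(\widetilde P_i)$-coin, where $\widetilde P_i$ is the test price used.

In the coordinate $u$, Assumption 1 gives $q(p)\ge cu^2$ and $|q(p)-q(p')|\le C|u^2-u'^2|$. Hence $\sqrt q$ is Lipschitz in $u$. So is $\sqrt{1-q}$, because $q\le b$. For a customer served at level $k$, the squared Hellinger distance between a $q(P_i)$-coin and a $q(\widetilde P_i)$-coin is thus at most $C4^{-k}\kappa^{-2}$. Along every history, these distances sum to at most
$$\kappa\sum_{k\ge0}2\cdot3^k\cdot C4^{-k}\kappa^{-2}\le C/\kappa .$$
Apply Lemma 2, conditioning on the virtual arrival times and the randomization of $\pi$. With (2), it gives
$$\sqrt{\mathbb E'\mathcal L}\le\sqrt{\nu vR}+C\nu^{1/4}. \tag{8}$$
Moreover, $|q(P_i)-q(\widetilde P_i)|\le C/\kappa$, and the variables $q(\widetilde P_i)-Y_i$ are martingale differences. Therefore
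$$\mathbb E'\Big|\sum_i\big(q(P_i)-Y_i\big)\Big|\le C\sqrt\nu. \tag{9}$$

*Step 2: real time.* Cell $e$ uses at most $2A_e^{\log_32}$ stores. Its number of blocks $B_e$ thus satisfies $B_e\le A_e/m+2A_e^{\log_32}$. Since $\log_32<1$, it follows that
$$\rho_2mB_e\le\rho A_e+C.$$

By Proposition 1, there is $s>0$ with $\mathbb E_q e^{s(\tau-\rho_2m)}\le1$ for all $q\le b$. The product of these exponentials over the successive blocks of cell $e$ is a nonnegative supermartingale. Its maximal inequality gives $\mathbb P'(S_e-\rho_2mB_e>t)\le e^{-st}$. Hence the total excess $E:=\sum_e(S_e-\rho A_e)^+$ satisfies
$$\mathbb E'E\le C\kappa\le C\sqrt\nu. \tag{10}$$

*Step 3: revenue and inventory.* The plan spends time $\max(S_e,\rho A_e)$ in cell $e$. Its duration satisfies $\Theta\le\rho A+E$, so $\mathbb E'(\Theta-\rho\nu)^+\le C\sqrt\nu$. Both $f=q$ and $f=r$ vary by at most $C/\kappa$ on a cell, so
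$$\Big|\int_0^\Theta f(p_t)\,dt-\rho\sum_if(P_i)\Big|\le C(A/\kappa+E). \tag{11}$$
Since $\sum Y_i\le y\nu$, inequalities (9)–(11) imply
$$\mathbb E'\Big(\int_0^\Theta q(p_t)\,dt-y\rho\nu\Big)^+\le C\sqrt\nu.$$
By (1),
$$\sum_ir(P_i)=A(v-zy)+zy\nu-\mathcal L+z\sum_i\big(q(P_i)-Y_i\big).$$
Take expectations and use (9)–(11) and Lemma 1. We obtain
$$J_{\rho n}^{\pi'}\ge\rho\nu v-\rho\,\mathbb E'\mathcal L-C\sqrt\nu .$$
Dividing by $\rho\nu v$ and applying (8) proves (7). □

**Theorem 2** *Let $b\in(0,1)$ and $0<\rho<1/(1-b)$. There are problem constants with $\underline\lambda=\overline\lambda$, and finite classes $\mathcal C_n\subset\mathcal D_b$, such that*
$$\limsup_{n\to\infty}\frac{R_n^A(\mathcal C_n)}{R^S_{\rho n}(\mathcal C_n)}<1,\qquad \sqrt n\,R^S_{\rho n}(\mathcal C_n)\to\infty .$$
*In particular, the conclusion of Theorem 1 fails for this $\rho$.*

We use a standard identity. Under a sales-only policy, the Kullback–Leibler divergence between the laws of the observations in models $q_0$ and $q_1$ is
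$$\mathbb E_0\int\Big(q_0\log\frac{q_0}{q_1}-q_0+q_1\Big)(p_t)\,dt, \tag{12}$$
in time units with unit arrival rate. The integrand is at most $(q_1-q_0)^2/q_1$. When $q_1\ge q_0$, it is also at most $(q_1-q_0)^2/(2q_0)$.

*Proof of Theorem 2.* Take $\lambda=T=1$, $x=2$, and prices $[1,1+w]$. Put $\theta:=b/(1+w)$ and $\Gamma:=1+w-\theta$. Choose $w>0$ so small that $\rho\Gamma<1$.

Let $K:=\lfloor n^{1/4}\rfloor$ and $\Delta:=n^{-1/3}$. Divide the price range into equal intervals $I_0,\dots,I_K$ with midpoints $p_k$. Let $\psi_k$ be the tent function of height one on $I_k$. The class $\mathcal C_n$ consists of the functions $q_k(p)=r_k(p)/p$, where
$$r_0=\theta+\Delta\psi_0,\qquad r_k=r_0+2\Delta\psi_k\quad(1\le k\le K).$$
Since $K\Delta\to0$, these lie in one fixed class $\mathcal D_b$ for large $n$. Inventory is ample, so $J^D=\max r_k\sim\theta$. We call benchmark revenue minus expected revenue the *loss*. Put
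$$\Lambda:=\frac{\theta\log n}{24\Delta^2},\qquad\text{so that}\qquad K\Delta\Lambda\asymp n^{7/12}\log n .$$

*Step 1: with arrivals.* Visit $p_1,\dots,p_K$ in uniformly random order. Leave $p_k$ when the likelihood ratio of $q_0(p_k)$ to $q_k(p_k)$, computed from the decisions at that price, reaches $n^{1/12}$. After leaving all $K$ prices, post $p_0$.

In any model other than $k$, the log-likelihood increments at $p_k$ are $O(\Delta)$, with mean
$$(1+o(1))\frac{2\Delta^2}{\theta(p_k-\theta)}\ge(1+o(1))\frac{2\Delta^2}{\theta\Gamma}.$$
By Wald's identity, the visit uses at most $(1+o(1))\Gamma\Lambda$ customers on average.

In model $0$ there are $K$ such visits, each losing $\Delta$ per customer. In model $k$, an average of $(K-1)/2$ visits precede $p_k$, each losing $2\Delta$ per customer. By the maximal inequality, the test at $p_k$ then stops with probability at most $n^{-1/12}$. This event contributes at most $2\Delta n\cdot n^{-1/12}=2n^{7/12}$ to the loss. Stock-outs contribute $O(1)$. The worst-case loss is therefore at most $(1+o(1))\Gamma K\Delta\Lambda$.

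*Step 2: without arrivals.* Consider a sales-only policy in market $\rho n$. We may assume that its worst-case loss is at most $K\Delta\Lambda$, since otherwise the bound below already holds. Let $T_k$ be its time in $I_k$, and put $F_k:=\{T_k>\rho n/2\}$ for $k\ge1$.

Prices in $I_k$ lose $\Delta$ per unit time in model $0$. Prices outside $I_k$ lose at least $\Delta$ in model $k$. Hence
$$\mathbb P_0(F_k)+\mathbb P_k(F_k^c)\le Cn^{-1/12}\log n .$$
By the data-processing inequality, the divergence from model $0$ to model $k$ is at least $(1-o(1))(\log n)/12$, uniformly in $k$. By (12), it is at most $2\Delta^2\mathbb E_0T_k/\theta$. Thus $\mathbb E_0T_k\ge(1-o(1))\Lambda$, and the loss in model $0$ is at least $(1-o(1))K\Delta\Lambda$.

After division by the benchmarks, the ratio of regrets is at most $\rho\Gamma+o(1)$. Moreover, $R^S_{\rho n}(\mathcal C_n)\ge cn^{-5/12}\log n$. □

### 5.2 Purchase Probabilities that May Reach One (the Class $\mathcal D$)

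**Theorem 3** *There is a constant $C$ with the following property. For every $n\ge2$, every arrivals policy $\pi$ for market $n$, and every $N\ge Cn^2\log^6n$, there is a sales-only policy $\pi'$ for market $N$ such that*
$$R_N^{\pi'}(\lambda,q)\le C\Big(R_n^\pi\big((\lambda,q)^*\big)+\frac1n\Big)\qquad\text{for all }(\lambda,q)\in\mathcal D .$$

*Proof of Theorem 3.* Use Algorithm S2 with $S=C_1\nu\log^5\nu$, where $C_1$ and $B$ are large constants. The claim is trivial for bounded $n$. We may therefore assume that $\nu$ is large, and that $\nu/2\le A\le2\nu$ in every run. Put $R:=R_n^\pi((\lambda,q)^*)$. To define the law $\mathbb P'$ of the virtual histories, imagine that all walks and runs continue even after the plan is abandoned.

*Step 1: the virtual history.* Call a decision *faulty* if the $j$-th low customer receives $Y_i=0$ although $q(P_i)\ge1-\eta_j/4$. By Proposition 2(b), this has conditional probability at most $\nu^{-3}$. Every non-faulty decision of that customer has at most $1+\eta_j$ times its true probability.

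For a high customer, $1-q(P_i)\ge M_0\nu^{-1/2}$, so $q(P_i)^L\le\nu^{-3}$. By Proposition 2(a), either decision then has at most $1+2\nu^{-3}$ times its true probability.

We have $\sum_{j\le2\nu}\eta_j\le2$. Also, by the central limit theorem, each conditioning event for $A$ has probability bounded below. On histories without a faulty decision, the virtual law is therefore at most a constant times the true law. By (2), each run satisfies
$$\mathbb E'\mathcal L\le C(\nu R+1). \tag{13}$$

*Step 2: the plan is rarely abandoned.* Let $\tau_i$ be the walk time of customer $i$. Apply Proposition 2(c) successively to the first $j$ low customers of a run, with $s=1/(4L_j^2)$. Their total time exceeds $jS$ with probability at most
$$\exp\Big(\frac j{L_j}-\frac{jS}{4L_j^2}\Big)\le\nu^{-4}.$$
Here we used $j\le L_j\le14j\log^2\nu$ and $j\le2\nu$, and took $C_1$ large. For a high customer, $L^2=O(\nu\log^2\nu)$, so the same proposition gives $\mathbb P'(\tau_i>S)\le\nu^{-4}$. By a union bound, the plan is abandoned during imitation with probability $O(1/\nu)$.

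Let $Q^\sigma$ be the integral of $q(p_t)$ over group $\sigma$. The group lasts at most $2SH\nu$, so
$$\mathbb E'(Z^\sigma-Q^\sigma)^2\le2SH\nu. \tag{14}$$
The function $q$ varies by $O(\nu^{-1/2})$ over low prices. If imitation is completed, it follows that
$$d^\sigma=Sy(H\nu-A^\sigma)+S\sum_i\big(q(P_i)-Y_i\big)+(Z^\sigma-Q^\sigma)+O(SH\sqrt\nu),$$
where the sum is over the $A^\sigma$ virtual customers of the group.

The conditional means of the summands total $O(H)$ in absolute value, by Step 1. By the Azuma–Hoeffding inequality, the centered sum exceeds $4H\sqrt\nu$ in absolute value with probability at most $2e^{-4H}$. By (14), $|Z^\sigma-Q^\sigma|>SH\sqrt\nu$ has probability at most $2/(SH)$. Hence, with probability $1-O(1/\nu)$,
$$yB-C_2\le\frac{-\sigma d^\sigma}{SH\sqrt\nu}\le2yB+C_2,$$
where $C_2$ does not depend on $B$. Choose $B\ge2C_2/y$, so that (3) follows. The event $\mathcal G$ that the plan is never abandoned thus has probability $1-O(1/\nu)$.

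On $\mathcal G$, we have $SH\nu/2\le D^\sigma\le2SH\nu$ and $w^+/w^-\in[1/6,6]$. Consequently
$$\frac{\bar\nu}{14SH\nu}\le w^\sigma\le\frac{2\bar\nu}{SH\nu}. \tag{15}$$
Since $SH\nu=O(n^2\log^6n)$, the condition on $N$ ensures that $w^\sigma\ge1$. The plan is therefore well defined, and it ends by time $\bar\nu$.

*Step 3: revenue and inventory.* On $\mathcal G$, put $\mathcal E:=\sum_\sigma w^\sigma(Q^\sigma-Z^\sigma)$. The balancing equations give
$$\int_0^{\bar\nu}q(p_t)\,dt-y\bar\nu=\mathcal E-\sum_\sigma w^\sigma U^\sigma\le\mathcal E. \tag{16}$$
By (14) and (15), $\mathbb E'[|\mathcal E|;\mathcal G]\le C\bar\nu/\sqrt{SH\nu}\le C\bar\nu/\nu$.

Let $G^\sigma$ be the integral of $g(p_t)$ over group $\sigma$. From (1) and (16),
$$\int_0^{\bar\nu}r(p_t)\,dt=v\bar\nu-\sum_\sigma w^\sigma(G^\sigma+zU^\sigma)+z\mathcal E\qquad\text{on }\mathcal G. \tag{17}$$
On $\mathcal G$ we also have $G^\sigma\le\sum_i(S+\tau_i)g(P_i)$. The conditional mean of $\tau_i$, given the past and $P_i$, is at most $2L\le S$. Thus (13) yields
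$$\mathbb E'[G^\sigma+zU^\sigma;\mathcal G]\le CSH(\nu R+1).$$
Insert this and (15) into (17). The event $\mathcal G^c$ affects expected revenue and consumption by $O(\bar\nu/\nu)$. By (16) and Lemma 1,
$$J_N^{\pi'}\ge v\bar\nu-C\bar\nu(R+1/\nu)-C\sqrt{\bar\nu}.$$
Since $\bar\nu\ge\nu^2$, division by $v\bar\nu$ completes the proof. □

**Corollary 1** *Let $\mathcal C\subset\mathcal D$ be closed, and let $0<\alpha\le1/2$.*

*(a) Suppose that $\mathcal C\subset\mathcal D_b$ for some $b<1$. Then $R_n^A(\mathcal C)=O(n^{-\alpha})$ if and only if $R_n^S(\mathcal C)=O(n^{-\alpha})$. If $\sqrt nR_n^A(\mathcal C)\to\infty$, then $\limsup_n R^S_{\rho n}(\mathcal C)/R_n^A(\mathcal C)\le1$ for every $\rho>1/(1-b)$.*

*(b) In general, $R_n^A(\mathcal C)=O(n^{-2\alpha})$ implies $R_n^S(\mathcal C)=O(n^{-\alpha}\log^{6\alpha}n)$.*

*Proof of Corollary 1.* In Theorems 1 and 3, take the supremum over $\mathcal C$ and then the infimum over $\pi$. For (a), also use $R^A_n\le R^S_n$. For (b), use a virtual market of size $c\sqrt N/\log^3N$ in a real market of size $N$. □

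The loss of half the exponent in part (b) does occur.

**Theorem 4** *Let $\alpha\in[1/3,1/2]$. Take $\underline\lambda=\overline\lambda=T=1$, $x=2$, prices $[1,2]$, $\underline M=1/8$, $\overline M=2$ and $m_a=1$. There is a class $\mathcal C\subset\mathcal D$, independent of $n$, such that for all $n\ge2$,*
$$R_n^S(\mathcal C)\ge cn^{-\alpha},\qquad R_n^A(\mathcal C)\le Cn^{-2\alpha}\log^3n .$$

*Proof of Theorem 4.* *Step 1: the class.* For each integer $\ell\ge3$, put
$$d_\ell:=1+\lfloor(2-4\alpha)\ell\rfloor,\qquad K_\ell:=2^{d_\ell},\qquad\Delta_\ell:=\frac{2^{-2\alpha\ell}}{64},\qquad\epsilon_\ell:=\frac{2^{-\ell}}{16}.$$
Divide $[3/2,2]$ into $K_\ell$ equal intervals $I_k$, indexed by binary words $k=(k_1,\dots,k_{d_\ell})$. Let $\psi_k$ be the unit tent on $I_k$. For $0\le i\le d_\ell$, let $\phi_{\ell,i}$ be the unit tent on $[1+i2^{-\ell},\,1+(i+1)2^{-\ell}]\subset[1,3/2]$. With $k_0:=1$, model $(\ell,k)$ is
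$$r=1+\Delta_\ell\psi_k-\epsilon_\ell\sum_{i=0}^{d_\ell}k_i\phi_{\ell,i},\qquad q(p)=r(p)/p .$$
The location of the best price is thus encoded at prices that almost every customer accepts.

Since $\alpha\ge1/3$, we have $4K_\ell\Delta_\ell\le1/8$. Hence $|r'|\le1/8$ almost everywhere, and $r\in[3/4,5/4]$. It follows that $-2\le q'\le-1/8$. Also $q(1)=1$. All these models therefore belong to $\mathcal D$, and they form $\mathcal C$.

*Step 2: without arrivals.* Let $\ell\ge3$ be the least integer with $4^\ell\ge n$. Fix a sales-only policy, and let $\mathbb P_0$ be its law under the auxiliary model $q_0(p)=1/p$. Let $T_k$ be its time in $I_k$. By (12), the divergence from $\mathbb P_0$ to the law $\mathbb P_k$ under model $(\ell,k)$ is at most $3(n\epsilon_\ell^2+\Delta_\ell^2\,\mathbb E_0T_k)$. Its average over $k$ is at most
$$3n\big(\epsilon_\ell^2+\Delta_\ell^2/K_\ell\big)\le3n4^{-\ell}\big(16^{-2}+64^{-2}\big)<0.02 .$$
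By Pinsker's inequality, the average total variation distance is below $0.1$.

The events $\{T_k>n/2\}$ are disjoint, and $K_\ell\ge2$. Hence some $k$ has $\mathbb P_k(T_k\le n/2)\ge0.4$. Prices outside $I_k$ lose at least $\Delta_\ell$ per unit time in that model, so its loss is at least $0.2\,n\Delta_\ell\ge cn^{1-\alpha}$.

*Step 3: with arrivals.* Run stages $j=3,4,\dots,\lfloor\log_2n\rfloor$, as long as customers remain. In stage $j$, offer the peak price of each $\phi_{j,i}$ to $\lceil C_3\,j2^j\log n\rceil$ customers. Let $\widehat r$ be the mean revenue per customer at that price, and read bit $i$ as one if $1-\widehat r>3\epsilon_j/4$. If bit $0$ is one, commit to the midpoint of the scale-$j$ interval named by the remaining bits. Otherwise go to the next stage. After the last stage, post price $1$.

Suppose that the true scale is $\ell\ge j$. At each price tested in stage $j$,
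$$1-q(p)\le(p-1)+\epsilon_\ell\le Cj2^{-j}.$$
This bounds the variance of a decision. For large $C_3$, Bernstein's inequality gives $|\widehat r-r|\le\epsilon_j/5$, except with probability $n^{-2}$. There are $O(\log^2n)$ estimates, so their failures contribute $O(1)$ to the loss. The same is true of stock-outs.

Assume that all these estimates are accurate. For $j<\ell$ we have $1-r\le\epsilon_\ell\le\epsilon_j/2$, so the policy does not commit. For $j=\ell$ it reads every bit correctly, and loses nothing thereafter. Each earlier customer loses at most $\Delta_\ell+\epsilon_\ell\le5\Delta_\ell$.

If $2^\ell\le n$, at most $C2^\ell\log^3n$ customers precede commitment, and the loss is at most $C2^{(1-2\alpha)\ell}\log^3n$. If $2^\ell>n$, the loss is at most $5n\Delta_\ell+O(1)$. Both bounds are $O(n^{1-2\alpha}\log^3n)$. □

*Remark 2.* For $\alpha<1/2$, Theorem 3 shows that both bounds in Theorem 4 are tight up to logarithmic factors. At $\alpha=1/3$, the two minimax regrets are $n^{-1/3}$ and $n^{-2/3}$ up to such factors. By Corollary 1(a), no closed subclass of any $\mathcal D_b$ behaves in this way.

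## 6 Conclusion

When purchase probabilities are at most $b<1$, the efficiency $1/(1-q)$ found by Avramidis (2020), evaluated at $q=b$, is the exact worst-case value of arrival data in units of market size. For example, if at most 5% of visitors ever buy, a market larger by 5.3% asymptotically compensates for any use of arrival data, provided the regret is of larger order than $n^{-1/2}$. When purchase probabilities may reach one, the required market size can be quadratic. Up to logarithmic factors, it is never larger.

The results have limits. Theorem 1 preserves only the order of the regret at the scale $n^{-1/2}$, and does not transfer faster rates. The power of the logarithm in Theorem 3 has not been optimized. The comparison is made with the reference model, so it excludes information that $\lambda$ might carry about $q$ in a class that is not closed. Finally, the algorithms were designed to establish these comparisons, and we make no claim about their performance in small markets.

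## 7 Proofs

**Lemma 1** *(Truncating a Plan.) Let a plan end at a stopping time $\Theta$ with finite mean, and put $Q:=\int_0^\Theta q(p_t)\,dt$. With horizon $\bar\nu$ and inventory $y\bar\nu$, the corresponding policy has expected revenue at least*
$$\mathbb E\int_0^\Theta r(p_t)\,dt-\overline p\Big(\mathbb E(\Theta-\bar\nu)^++\mathbb E(Q-y\bar\nu)^++\sqrt{\mathbb E\Theta}+1\Big).$$

*Proof of Lemma 1.* The first term is the expected revenue of the plan. Since $q\le1$, its mean sales after time $\bar\nu$ are at most $\mathbb E(\Theta-\bar\nu)^+$. If $Z$ denotes its total sales, the inventory constraint removes at most $(Z-y\bar\nu)^++1$ further sales. Finally, the martingale isometry gives $\mathbb E(Z-Q)^2=\mathbb EQ\le\mathbb E\Theta$. □

The next lemma is a standard Hellinger argument. Write $\mathsf h^2(P,P'):=1-\sum\sqrt{PP'}=\frac12\sum(\sqrt P-\sqrt{P'})^2$.

**Lemma 2** *(Change of Measure.) Given a random element $\omega$, let $P_\omega$ and $P'_\omega$ be laws on $\{0,1\}^{A(\omega)}$, specified by one-step conditional laws. Suppose that, along every sequence, the values of $\mathsf h^2$ for these conditional laws sum to at most $\delta$. If $0\le\mathcal L\le F(\omega)$, then*
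$$\sqrt{\mathbb E'\mathcal L}\le\sqrt{\mathbb E\mathcal L}+\sqrt{2\delta\,\mathbb EF}.$$

*Proof of Lemma 2.* We first show that $\mathsf h^2(P_\omega,P'_\omega)\le\delta$. We may assume $\delta\le1$, and argue by induction on the length. If the first step has squared distance $\delta_1$, conditioning on its outcome gives
$$\sum\sqrt{P_\omega P'_\omega}\ge(1-\delta_1)\big(1-(\delta-\delta_1)\big)\ge1-\delta.$$
Now write
$$\sqrt{\mathcal LP'_\omega}=\sqrt{\mathcal LP_\omega}+\sqrt{\mathcal L}\,\big(\sqrt{P'_\omega}-\sqrt{P_\omega}\big).$$
Apply the triangle inequality in $L^2$, summing over sequences and integrating over $\omega$. □

**Lemma 3** *(Single Coins.) From a Poisson process of unknown rate $q\in[0,b]$, where $b<1$, one can generate a $q$-coin in a time that has uniform exponential tails and mean at most $1/(1-b)+Cq$.*

*Proof of Lemma 3.* We use Theorem 2 and Proposition 21 of Nacu and Peres (2005). They state the following. If $f:I\to(0,1)$ is real analytic on a closed interval $I\subset(0,1)$, then an $f(u)$-coin can be generated from $u$-coins, and the number of inputs has exponential tails uniformly in $u\in I$.

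Put $t_0:=1/(1-b)$ and $F(q):=q/(1-e^{-t_0q})$, with $F(0):=1/t_0$. This function is real analytic on $[0,b]$. It takes values in $(0,1)$, because $-\log(1-q)<q/(1-q)\le t_0q$ for $0<q\le b$.

One unit of observation and a fair coin produce a coin of bias $u=e^{-q}/2$. The cited result, with $f(u)=F(-\log2u)$, therefore supplies $F(q)$-coins in a time with uniform exponential tails.

Observe the process for time $t_0$. Return $0$ if there is no event, and a fresh $F(q)$-coin otherwise. The result is a $q$-coin, and the second stage is needed with probability at most $t_0q$. □

**Lemma 4** *(Validity of the Rejection Step.) In the proof of Proposition 1, fix $\epsilon$. There is $K$ such that, for all large $m$ and all $a\in[\epsilon,b]$, inequality (6) holds, and $c_a(q)\ge1-2\epsilon$ whenever (4) holds.*

*Proof of Lemma 4.* Constants here may depend on $\epsilon$. We use the local central limit theorem (Petrov 1975, Chapter VII). The probabilities of $V_u$ and of Poisson($tu$) differ by $o(m^{-1/2})$ from the normal densities with the same means and variances. This holds uniformly for $u$ in a compact subset of $(0,1)$. The uniformity follows by Fourier inversion, since the characteristic functions are bounded by $e^{-cm\vartheta^2}$ for $|\vartheta|\le\pi$, and their logarithms have third derivatives $O(m)$.

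Differentiation gives
$$\Phi'(u)=\frac h{1-a}\cdot\frac{u-a}{u}\Big(\gamma-\frac1{1-u}\Big).$$
Since $\gamma>1/(1-\beta_2)$, we have $\Phi(u)\ge cm(u-a)^2$ on $(0,\beta_2]$. Also, $\Phi''(a)=\varsigma^2/a^2$.

*The selection probability.* Under (4), $\zeta:=\log(q/a)$ is $O(m^{-1/2})$, and $\Phi(q)=\varsigma^2\zeta^2/2+o(1)$. Completing the square gives
$$c_a(q)=(1-\epsilon+o(1))\sum_{|s-s_0|\le K\sqrt m}\varphi_\varsigma(s-s_0-\varsigma^2\zeta).$$
Both $\varsigma$ and $\varsigma^2|\zeta|$ are $O(\sqrt m)$. A large fixed $K$ therefore makes this expression at least $1-2\epsilon$ for all large $m$.

*Inequality (6) away from the center.* For large $m$, we have $\sum_sG(s)\le1$. The left side of (6) vanishes unless $j\ge s_0-K\sqrt m\ge cm$. For such $j$, put $u:=\min(j/t,\beta_2)$, which lies in a fixed compact subset of $(0,1)$.

The local limit theorem gives $\max_kV_u(k)\le Cm^{-1/2}$ and $W_u(j)\ge cm^{-1/2}$. For $j>j_0$, the second bound holds because $W_{\beta_2}(j)=W_{\beta_2}(j_0)$. By (5), the ratio of the left side of (6) to its right side is at most
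$$C\exp\big(CK\sqrt m\,|u-a|-cm(u-a)^2\big).$$
This is at most one if $|u-a|\ge K'/\sqrt m$, for a large constant $K'$.

*Inequality (6) near the center.* In the remaining case, $|j-ta|=O(\sqrt m)$ and $j<j_0$ for large $m$. The mean and variance of $V_a$ are $ta-s_0$ and $ta-\varsigma^2$. The local limit theorem and a Riemann sum for the convolution of two normal densities give
$$\sum_kV_a(k)G(j-k)\le(1-\epsilon)\,\varphi_{\sqrt{ta}}(j-ta)+o(m^{-1/2}).$$
On the other hand, $W_a(j)=\varphi_{\sqrt{ta}}(j-ta)+o(m^{-1/2})$. On this range the normal density is at least $cm^{-1/2}$, so (6) holds for large $m$. □
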